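# A Short Proof of the Sample Complexity Guarantee for Epsilon-Greedy Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Myopic exploration rules such as $\varepsilon$-greedy are slow in the worst case but efficient when the myopic exploration gap $\alpha$ is large. Dann, Mansour, Mohri, Sekhari and Sridharan (2022) made this precise with a sample complexity bound of order $H^2d/\alpha^2$, up to logarithms, for horizon $H$ and Bellman Eluder dimension $d$. How much machinery does this guarantee need? We give a short proof from the definitions, with explicit constants and no loss in any logarithmic factor. The main step keeps each episode with probability inversely proportional to its exploration radius and then deletes the episodes that violate eluder independence. This step replaces both the partition of the function class by radius and the eluder pigeonhole argument. Markov's inequality and its maximal form are the only tail bounds used.

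## 1. Introduction

Most provably efficient Reinforcement Learning (RL) algorithms explore by tracking their own uncertainty. Practical agents often just add noise to a greedy policy. Dann et al. (2022) explained when this suffices. Their main theorem bounds how often fitted Q-iteration with myopic exploration selects a value function with a large myopic exploration gap.

Their proof has several layers. It partitions the function class by exploration radius. On each part it applies the eluder summation lemma of Jin et al. (2021), which rests on the disjoint-subsequence argument of Russo and Van Roy (2013). The hypothesis of that lemma is verified with a time-uniform Freedman inequality (Howard et al., 2021). This leads us to ask:

> *Does the sample complexity of myopic exploration follow directly from the definitions of the gap and the dimension?*

We show that it does. Our contributions are twofold:

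- We prove a weighted eluder counting bound (Lemma 3) in one paragraph, by random sampling and deletion. The weights enter only as sampling probabilities, so all exploration radii are treated together.
- We obtain the full theorem by integrating this bound once. The other two ingredients, a telescoping sum and a least-squares estimate, are standard, and we include short proofs of both. The resulting bound also drops the $\ln\ln T$ term of the original.

## 2. Preliminaries

The setting in Sections 2–4 is that of Dann et al. (2022).

**Episodic MDP.** An MDP has states $\mathcal X$, actions $\mathcal A$ and horizon $H$. Every episode starts at a fixed state $x_1$. At step $h$ the agent takes action $a_h$ and observes a reward $r_h$ and a state $x_{h+1}$, whose law given the past depends only on $(h,x_h,a_h)$. Rewards satisfy $r_h\ge0$ and $\sum_h r_h\le1$.

**Policies and value functions.** We write $\mathbb E_\pi$ for expectation over an episode played with policy $\pi$, and $V^\pi=\mathbb E_\pi[\sum_h r_h]$ for its value. The law of $(x_h,a_h)$ under $\pi$ is $\mu_h^\pi$. The Bellman operator is
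$$(\mathcal T_hg)(x,a)=\mathbb E\big[r_h+\max_{a'}g(x_{h+1},a')\,\big|\,x_h=x,\ a_h=a\big].$$

**Value function class.** Let $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$, where each $\mathcal F_h$ consists of functions $\mathcal X\times\mathcal A\to[0,1]$, and let $\mathcal F_{H+1}=\{0\}$. The greedy policy of $f\in\mathcal F$ is $\pi^f$, and $\Pi_{\mathcal F}$ is the set of these policies. The Bellman residual is $\mathcal E_hf=f_h-\mathcal T_hf_{h+1}$. Inside $\mathbb E_\pi$, it is always evaluated at $(x_h,a_h)$.

**Assumption 1 (Realizability and Completeness).** The optimal Q-function lies in $\mathcal F$, and $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$ for all $h\in[H]$.

In particular, $|\mathcal E_hf|\le1$. Let $N_{\mathcal F_h}(\rho)$ be the smallest size of a subset of $\mathcal F_h$ that covers $\mathcal F_h$ within $\rho$ in supremum norm, and let $\bar N_{\mathcal F}(\rho)=\sum_{h=1}^HN_{\mathcal F_h}(\rho)$.

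**Bellman Eluder dimension.** Let $\mathcal G$ be a function class and $\mathcal P$ a family of probability measures on its domain. A sequence $\mu_1,\dots,\mu_n\in\mathcal P$ is *$\lambda$-independent* if for each $i$ some $g\in\mathcal G$ satisfies
$$\sum_{j<i}(\mathbb E_{\mu_j}g)^2\le\lambda^2\qquad\text{and}\qquad|\mathbb E_{\mu_i}g|>\lambda .$$
The dimension $\dim_{\rm DE}(\mathcal G,\mathcal P,\omega)$ is the greatest length of a sequence that is $\lambda$-independent for some $\lambda\ge\omega$. It is nonincreasing in $\omega$. Following Jin et al. (2021), for $\mathcal F'\subseteq\mathcal F$ we set
$$\dim_{\rm BE}(\mathcal F',\Pi_{\mathcal F},\omega)=\max_{h\in[H]}\dim_{\rm DE}\big(\{\mathcal E_hf:f\in\mathcal F'\},\ \{\mu_h^\pi:\pi\in\Pi_{\mathcal F}\},\ \omega\big).$$

## 3. RL with Myopic Exploration

An exploration mapping $\mathsf{expl}$ assigns a policy to each $f\in\mathcal F$. Examples include $\varepsilon$-greedy, softmax and Gaussian action noise. The mapping is arbitrary, and its policies may be non-Markovian.

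**Algorithm 1.** In each episode $t=1,2,\dots$:

1. Set $\hat f_{t,H+1}=0$. For $h=H,\dots,1$, choose
$$\hat f_{t,h}\in\arg\min_{g\in\mathcal F_h}\sum_{s<t}\Big(g(x_{s,h},a_{s,h})-r_{s,h}-\max_a\hat f_{t,h+1}(x_{s,h+1},a)\Big)^2 .$$
2. Play $\tilde\pi_t=\mathsf{expl}(\hat f_t)$ and record $(x_{t,h},a_{t,h},r_{t,h},x_{t,h+1})_{h\in[H]}$.

## 4. Myopic Exploration Gap

The gap of $f$ is large when exploring around $f$ gives good data about both $\pi^f$ and some markedly better policy.

**Definition 1 (Dann et al., 2022).** The *myopic exploration gap* $\alpha(f,\mathcal F)$ is the supremum of $(V^{\pi'}-V^{\pi^f})/\sqrt c$ over all $\pi'\in\Pi_{\mathcal F}$ and $c\ge1$ such that
$$\mathbb E_\pi[(\mathcal E_hf')^2]\le c\,\mathbb E_{\mathsf{expl}(f)}[(\mathcal E_hf')^2]\quad\text{for all }\pi\in\{\pi^f,\pi'\},\ f'\in\mathcal F,\ h\in[H].\tag{1}$$
The *myopic exploration radius* $c(f,\mathcal F)$ is the least $c$ in a pair attaining this supremum.

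As in the original, referring to the radius presupposes that such a pair exists.

## 5. Theoretical Guarantees

The following is Theorem 1 of Dann et al. (2022) with explicit constants.

**Theorem 1 (Sample Complexity Upper Bound).** *Let $\delta\in(0,1)$ and $T\in\mathbb N$, and run Algorithm 1 under Assumption 1. For $\mathcal F'\subseteq\mathcal F$, put*
$$\alpha=\inf_{f\in\mathcal F'}\alpha(f,\mathcal F),\qquad c=\sup_{f\in\mathcal F'}c(f,\mathcal F),\qquad d=\max\{1,\dim_{\rm BE}(\mathcal F',\Pi_{\mathcal F},T^{-1/2})\}.$$
*With probability at least $1-\delta$, for every nonempty $\mathcal F'$ with $\alpha>0$,*
$$\#\{t\le T:\hat f_t\in\mathcal F'\}\le\frac{32\,(2+\ln c)\,H^2d\,\beta}{\alpha^2},\qquad\text{where}\quad\beta=36+64\ln\frac{\bar N_{\mathcal F}(1/T)^2}{\delta}.$$

Since $\beta\le36+128\ln(\bar N_{\mathcal F}(1/T)/\delta)$, this implies the original bound
$$O\left(\frac{\ln c}{\alpha^2}\,H^2d\,\ln\frac{\bar N_{\mathcal F}(1/T)\ln T}{\delta}\right).$$

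As usual, the dimension and the logarithms inside $O(\cdot)$ are read as at least $1$. The original statement needs this reading too. Take $H=1$, two actions with rewards $(v,0)$ where $0<v\le T^{-1/2}$, and $\mathcal F=\{(v,0),(0,v)\}$. The set $\mathcal F'=\{(0,v)\}$ has gap $v$, radius $1$ and dimension $0$, yet its element may be selected in the first episode.

### 5.1 Proof Sketch of Theorem 1

We use three lemmas. Complete proofs of the theorem and the lemmas are in Appendices A and B. The first two lemmas are standard, and versions of both appear in the original analysis.

**Lemma 1.** *For every $f\in\mathcal F$ and every policy $\pi'$,*
$$V^{\pi'}-V^{\pi^f}\le\sum_{h=1}^H\big(\mathbb E_{\pi^f}[\mathcal E_hf]-\mathbb E_{\pi'}[\mathcal E_hf]\big).$$

**Lemma 2.** *In the setting of Theorem 1, with probability at least $1-\delta$,*
$$\sum_{s<t}\mathbb E_{\tilde\pi_s}[(\mathcal E_h\hat f_t)^2]\le\beta\qquad\text{for all }t\in[T],\ h\in[H].$$

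Consider an episode with $\hat f_t\in\mathcal F'$ and radius $c_t$. By Lemma 1, it has $2H$ average Bellman errors whose absolute values sum to at least $\alpha\sqrt{c_t}$. By Lemma 2 and (1), the errors of $\hat f_t$ under the greedy and improving policies of earlier such episodes are small, provided episode $s$ has weight $1/c_s$.

The original proof makes these weights nearly equal by partitioning $\mathcal F'$. The next lemma uses them as they are.

**Lemma 3 (Weighted Eluder Count).** *Let $\mathcal G$ be a class of functions with values in $[-1,1]$, let $\mathcal P$ be a family of probability measures, and let $\beta\ge1$. For $t$ in a finite set $\mathcal K\subset\mathbb N$, let $g_t\in\mathcal G$, $\mu_t\in\mathcal P$ and $c_t\ge1$. Suppose that*
$$\sum_{s\in\mathcal K,\ s<t}\frac{(\mathbb E_{\mu_s}g_t)^2}{c_s}\le\beta\qquad\text{for all }t\in\mathcal K.$$
*Then for every $\lambda>0$,*
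$$\sum_{t\in\mathcal K}\frac{\mathbf 1\{|\mathbb E_{\mu_t}g_t|>\lambda\}}{c_t}\le\frac{4\beta}{\lambda^2}\dim_{\rm DE}(\mathcal G,\mathcal P,\lambda).$$

To prove it, we keep each index counted on the left with probability $\lambda^2/(2\beta c_t)$. By Markov's inequality, a kept index is $\lambda$-independent of the earlier kept indices with probability at least $1/2$. The number of such indices never exceeds the dimension.

Integrating Lemma 3 over $\lambda\ge\alpha/(4H)$ gives the theorem. The factor $2+\ln c$ comes from the value of the integral.

## 6. Related Work

The closest work is Dann et al. (2022). The theorem is theirs, as is the plan of comparing the improvement $V^{\pi'}-V^{\pi^f}$ with the regression error through (1). Xu et al. (2024) extend the guarantee to multitask RL, and Laidlaw et al. (2023) compare the gap with their effective horizon. The original proof is the simplest earlier proof of the full statement that we know. Ours differs from it as follows.

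| Step | Dann et al. (2022), including the results they cite | This paper |
|---|---|---|
| Unequal radii | Partition $\mathcal F'$ and analyze each part | Radii set the sampling probabilities |
| Counting large errors | Construct disjoint subsequences and bound their number from both sides | Markov's inequality |
| Counting episodes | Sum the errors by the eluder lemma, then solve a quadratic inequality on each part | One integral |
| Regression error | Variance-adaptive, time-uniform Freedman inequality, then a second quadratic inequality | One supermartingale with a fixed rate |

With equal weights, Lemma 3 is, up to constants, the counting bound of Russo and Van Roy (2013, Proposition 3), which Jin et al. (2021) extended to distributions. Its disjoint-subsequence proof remains in use (Foster and Rakhlin, 2023; Ben Yahmed et al., 2026). Dann et al. (2021) give a variant that assigns rounds greedily to buckets. Weighted eluder sums appear in variance-dependent analyses, where they are reduced to the unweighted case by grouping similar weights (Zhao et al., 2023; Jia et al., 2024). We have not seen the eluder count, weighted or not, proved by sampling and deletion.

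The individual techniques are classical. Sampling followed by deletion is the alteration method, familiar from lower bounds on independent sets in graphs (Alon and Spencer, 2016, Chapter 3). Wang et al. (2020) combine subsampling with the eluder dimension for a different purpose, compressing an algorithm's data set. Integrating an eluder count over its threshold appears, for example, in Liu et al. (2022).

The proof of Lemma 1 is the telescoping argument of Jiang et al. (2017) and Xie and Jiang (2020). The proof of Lemma 2 combines the usual moment bounds for excess square loss (Agarwal et al., 2012) with a fixed-rate exponential supermartingale (see, e.g., Beygelzimer et al., 2011).

## 7. Conclusion and Future Work

The sample complexity bound for myopic exploration follows from a telescoping sum, a least-squares estimate and a first-moment count. Lemma 3 involves no MDP structure, so it may also shorten other analyses that group rounds by weight. We leave open whether the factor $\ln c$ is necessary for Algorithm 1.

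## References

- A. Agarwal, M. Dudík, S. Kale, J. Langford and R. Schapire. Contextual bandit learning with predictable rewards. AISTATS, 2012.
- N. Alon and J. Spencer. *The Probabilistic Method*, 4th edition. Wiley, 2016.
- A. Ben Yahmed, M. Abeille and C. Calauzènes. On the complexity of preference-based bandits. arXiv:2609.39351, 2026.
- A. Beygelzimer, J. Langford, L. Li, L. Reyzin and R. Schapire. Contextual bandit algorithms with supervised learning guarantees. AISTATS, 2011.
- C. Dann, M. Mohri, T. Zhang and J. Zimmert. A provably efficient model-free posterior sampling method for episodic reinforcement learning. NeurIPS, 2021.
- C. Dann, Y. Mansour, M. Mohri, A. Sekhari and K. Sridharan. Guarantees for epsilon-greedy reinforcement learning with function approximation. ICML, 2022. arXiv:2206.09421.
- D. Foster and A. Rakhlin. Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730, 2023.
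- S. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics*, 2021.
- Z. Jia, J. Qian, A. Rakhlin and C.-Y. Wei. How does variance shape the regret in contextual bandits? NeurIPS, 2024.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.
- C. Jin, Q. Liu and S. Miryoosefi. Bellman Eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. NeurIPS, 2021.
- C. Laidlaw, S. Russell and A. Dragan. Bridging RL theory and practice with the effective horizon. arXiv:2304.09853, 2023.
- Q. Liu, A. Chung, C. Szepesvári and C. Jin. When is partially observable reinforcement learning not scary? COLT, 2022.
- D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
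- J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
- R. Wang, R. Salakhutdinov and L. Yang. Reinforcement learning with general value function approximation: Provably efficient approach via bounded eluder dimension. NeurIPS, 2020.
- T. Xie and N. Jiang. Q\* approximation schemes for batch reinforcement learning: A theoretical comparison. UAI, 2020.
- Z. Xu, Z. Xu, R. Jiang, P. Stone and A. Tewari. Sample efficient myopic exploration through multitask reinforcement learning with diverse tasks. arXiv:2403.01636, 2024.
- H. Zhao, J. He and Q. Gu. A nearly optimal and low-switching algorithm for reinforcement learning with general function approximation. arXiv:2311.15238, 2023.

## Appendix A. Proofs for the Sample Complexity Upper Bound

**Proof of Theorem 1.** Fix a run on which the conclusion of Lemma 2 holds. This event does not depend on $\mathcal F'$. Let $\mathcal K=\{t\le T:\hat f_t\in\mathcal F'\}$ and $\eta=\alpha/(4H)$. If $\eta<T^{-1/2}$, then $|\mathcal K|\le T<16H^2/\alpha^2$ and we are done. So assume $\eta\ge T^{-1/2}$.

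For $t\in\mathcal K$, let $\pi_t^0$ be the greedy policy of $\hat f_t$. Let $(\pi_t^1,c_t)$ attain the gap of $\hat f_t$, with $c_t=c(\hat f_t,\mathcal F)\in[1,c]$. Define
$$m_t(\lambda)=\#\big\{(i,h)\in\{0,1\}\times[H]:\ |\mathbb E_{\pi_t^i}[\mathcal E_h\hat f_t]|>\lambda\big\}\le2H.$$

For each $(i,h)$ and each $t\in\mathcal K$, Jensen's inequality, (1) and Lemma 2 give
$$\sum_{s\in\mathcal K,\ s<t}\frac{(\mathbb E_{\pi_s^i}[\mathcal E_h\hat f_t])^2}{c_s}\le\sum_{s<t}\mathbb E_{\tilde\pi_s}[(\mathcal E_h\hat f_t)^2]\le\beta.$$
Apply Lemma 3 with $g_t=\mathcal E_h\hat f_t$ and $\mu_t=\mu_h^{\pi_t^i}$, and add over the $2H$ pairs $(i,h)$:
$$\sum_{t\in\mathcal K}\frac{m_t(\lambda)}{c_t}\le\frac{8H\beta d}{\lambda^2}\qquad\text{for all }\lambda\ge\eta.\tag{2}$$

On the other hand, Lemma 1 and the definition of the gap give
$$\int_0^\infty m_t(\lambda)\,\mathrm d\lambda=\sum_{i,h}|\mathbb E_{\pi_t^i}[\mathcal E_h\hat f_t]|\ge V^{\pi_t^1}-V^{\pi_t^0}\ge\alpha\sqrt{c_t}.$$
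The range $\lambda\le\eta\sqrt{c_t}$ contributes at most $2H\eta\sqrt{c_t}=\alpha\sqrt{c_t}/2$. On the remaining range, $\lambda\ge\eta$ and $\sqrt{c_t}\le\min\{\lambda/\eta,\sqrt c\}$. Hence
$$\frac\alpha2\le\int_{\eta\sqrt{c_t}}^\infty\frac{m_t(\lambda)}{\sqrt{c_t}}\,\mathrm d\lambda\le\int_\eta^\infty\min\{\lambda/\eta,\sqrt c\}\,\frac{m_t(\lambda)}{c_t}\,\mathrm d\lambda.$$
Sum over $t\in\mathcal K$ and use (2):
$$\frac{\alpha|\mathcal K|}2\le8H\beta d\int_\eta^\infty\frac{\min\{\lambda/\eta,\sqrt c\}}{\lambda^2}\,\mathrm d\lambda=\frac{8H\beta d}{\eta}\big(1+\ln\sqrt c\big).$$
Substituting $\eta=\alpha/(4H)$ proves the theorem. ∎

**Proof of Lemma 1.** For any policy $\pi$,
$$\sum_{h=1}^H\mathbb E_\pi[\mathcal E_hf]=\mathbb E_\pi\sum_{h=1}^H\Big(f_h(x_h,a_h)-r_h-\max_af_{h+1}(x_{h+1},a)\Big)\le\max_af_1(x_1,a)-V^\pi.$$
The last step bounds $f_h(x_h,a_h)$ by $\max_af_h(x_h,a)$ and telescopes, so it is an equality for $\pi=\pi^f$. Subtract this equality from the inequality for $\pi=\pi'$ and rearrange. ∎

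**Proof of Lemma 2.** Fix $h$ and a pair $f=(f_h,f_{h+1})\in\mathcal F_h\times\mathcal F_{h+1}$. Write $z_s=(x_{s,h},a_{s,h})$ and $y_s=r_{s,h}+\max_af_{h+1}(x_{s,h+1},a)\in[0,2]$. Define $q_s(f)=\mathbb E_{\tilde\pi_s}[(\mathcal E_hf)^2]$ and the excess loss
$$\begin{aligned}Y_s(f)&=\big(f_h(z_s)-y_s\big)^2-\big(\mathcal T_hf_{h+1}(z_s)-y_s\big)^2\\&=\mathcal E_hf(z_s)\cdot\big(f_h(z_s)+\mathcal T_hf_{h+1}(z_s)-2y_s\big).\end{aligned}$$

Let $\mathbb E_s$ condition on everything determined before episode $s$ is played. The last factor above lies in $[-4,4]$, and its mean given this history and $z_s$ is $\mathcal E_hf(z_s)$. Therefore $|Y_s|\le4$, $\mathbb E_sY_s=q_s$ and $\mathbb E_sY_s^2\le16q_s$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$,
$$\mathbb E_s\,e^{-Y_s/32}\le1-\frac{q_s}{32}+\frac{q_s}{64}\le e^{-q_s/64}.$$
So $\exp\big(\frac1{64}\sum_{s\le t}(q_s-2Y_s)\big)$ is a nonnegative supermartingale starting at $1$.

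Take smallest $1/T$-covers of the classes $\mathcal F_h$, and write $N=\bar N_{\mathcal F}(1/T)$. There are at most $N^2$ choices of a step $h$ and a pair $f$ from the covers. By Fact 1 below and a union bound, with probability at least $1-\delta$ all these choices satisfy
$$\sum_{s<t}\big(q_s(f)-2Y_s(f)\big)\le64\ln(N^2/\delta)\qquad\text{for all }t\le T.\tag{3}$$

Replacing an arbitrary pair by a nearest pair from the covers moves each of $f_h$, $\mathcal T_hf_{h+1}$ and $y_s$ by at most $1/T$. It therefore moves $q_s$ by at most $4/T$ and $Y_s$ by at most $16/T$. Thus (3) holds for every pair once its right side is increased by $36$, that is, replaced by $\beta$.

Finally, take $f=(\hat f_{t,h},\hat f_{t,h+1})$. The function $\hat f_{t,h}$ minimizes the empirical loss over $\mathcal F_h$, which contains $\mathcal T_h\hat f_{t,h+1}$. Hence $\sum_{s<t}Y_s(f)\le0$, and so $\sum_{s<t}q_s(f)\le\beta$. ∎

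## Appendix B. Supporting Technical Results

**Proof of Lemma 3.** Let $I=\{t\in\mathcal K:|\mathbb E_{\mu_t}g_t|>\lambda\}$. We may assume $\lambda<1$, since otherwise $I$ is empty. Keep each $t\in I$ independently with probability $p_t=\lambda^2/(2\beta c_t)\le1$. These coin flips are the only randomness in the proof. The variable
$$Z_t=\sum_{s<t,\ s\text{ kept}}(\mathbb E_{\mu_s}g_t)^2$$
has mean at most $\lambda^2/2$ by hypothesis, and it is independent of whether $t$ is kept. Say that $t$ *survives* if it is kept and $Z_t\le\lambda^2$. By Markov's inequality, $t$ survives with probability at least $p_t/2$. Every survivor is kept, so the measures $\mu_t$ of the survivors, in increasing order of $t$, form a $\lambda$-independent sequence with witnesses $g_t$. Therefore
$$\dim_{\rm DE}(\mathcal G,\mathcal P,\lambda)\ge\mathbb E[\#\text{survivors}]\ge\sum_{t\in I}\frac{p_t}2=\frac{\lambda^2}{4\beta}\sum_{t\in I}\frac1{c_t}.\qquad∎$$

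**Fact 1 (Ville, 1939).** *If $M_0=1,M_1,\dots,M_T$ is a nonnegative supermartingale and $b>0$, then $\Pr(\max_tM_t\ge b)\le1/b$.*

**Proof.** Stop at the first $t$ with $M_t\ge b$, or at $T$ if there is none. The stopped value has mean at most $1$, and Markov's inequality applies. ∎
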